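# Functional relative-error regression with multiplicative outliers: minimax rates when the error law is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative-error estimators of Chahad (2019) are meant to resist outliers, but their rates are proved for clean data. We study how far these rates extend when a fixed fraction of the responses is multiplied by unknown independent factors larger than one. The clean response is bounded away from zero and follows an additive model with an independent error of unknown law. The regression operator is Hölder of order $b\le1$ and non-constant on a connected set, and responses may be missing at random. Whatever the law of the functional covariate, the minimax rate is no faster than $(\log n)^{-2}$. This rate is attained when the small ball probabilities are polynomial. When their logarithm is of order $-h^{-\gamma}$, and responses and factors are bounded, the minimax rate is $(\log n)^{-\min(2,b/\gamma)}$. The clean rate then survives if and only if $b\le2\gamma$.

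**Keywords:** Functional data; Relative error; Outliers; Minimax lower bound; Almost complete convergence.

**Subject classifications:** 62G08, 62G20, 62G35.

## 1 Introduction

Let $X$ be a random element of a semi-metric space $(\mathcal F,d)$, and let a positive response be generated by

$$V=m(X)+\varepsilon,\qquad \varepsilon\text{ independent of }X.\tag{1}$$

The best predictor of $V$ for the mean squared relative error is (Park and Stefanski, 1998)

$$R(x)=\frac{\mathbb E[V^{-1}\mid X=x]}{\mathbb E[V^{-2}\mid X=x]}.$$

Demongeot et al. (2016) estimated $R$ by a kernel method, and Chahad et al. (2017) by a local linear method. Both obtained the almost complete (a.co.) rate

$$h^b+\sqrt{\frac{\log n}{n\phi_x(h)}},\qquad \phi_x(h)=\mathbb P(d(X,x)\le h).\tag{2}$$

The thesis of Chahad (2019, Theorems 9–12) gives pointwise and uniform versions, for complete responses and for responses missing at random. It uses one letter for $m$ and $R$, which we keep distinct.

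The thesis motivates the method by its resistance to outliers, illustrated by multiplying a percentage of simulated responses by 100. We formalize this experiment by observing

$$Y=MV,$$

where the unknown factor $M\ge1$ is independent of $(X,\varepsilon)$ and equals 1 for clean observations. Then

$$\frac{\mathbb E[Y^{-1}\mid X=x]}{\mathbb E[Y^{-2}\mid X=x]}=\lambda R(x),\qquad \lambda=\frac{\mathbb EM^{-1}}{\mathbb EM^{-2}}.$$

When 20% of the responses are multiplied by 100, $\lambda\approx1.0025$, so the target hardly moves. But $\lambda>1$ as soon as there are outliers, and the estimators above are then inconsistent. We ask whether another estimator can restore (2).

Since the laws of $\varepsilon$ and $M$ are both unknown, even identifiability is not evident. It comes from (1), which the thesis assumes but does not use in its proofs: the covariate translates the response, whereas the outliers dilate it. We show that removing the outliers costs $(\log n)^{-2}$, and we give matching upper bounds in the two settings described in the abstract.

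The closest earlier work is that of Carpentier et al. (2021). They estimate a Gaussian mean when a fixed fraction of the means is shifted upwards, and they obtain the rate $(\log n)^{-3/2}$. Kotekal and Gao (2024) treat two-sided shifts, and Diakonikolas et al. (2026) general base distributions. In these papers the clean law is known, at least up to location and scale. From Carpentier et al. we borrow the use of Chebyshev polynomials and of moment matching by duality, the latter going back to Lepski et al. (1999).

Our model is also a random coefficient regression on $m(X)$. Beran and Hall (1992) recover the moments of a random slope from conditional moments, and Gaillac and Gautier (2022) treat regressors with limited variation. There the regressor is observed, whereas $m(X)$ may be estimable only at a logarithmic rate. Moment methods would ordinarily amplify that error exponentially. The main new step, Lemma 6, shows that for bounded data it is not amplified. To our knowledge, no minimax rates were available for the present model.

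Section 2 presents the model and two estimators. Section 3 gives the lower bound, Section 4 the upper bounds and the minimax rates, and Section 5 the limits of the results. The lemmas are proved in the Appendix.

## 2 The model and its estimates

We observe $n$ independent copies of $(X,\delta,\delta Y)$, where $\delta=1$ if the response is recorded and $\delta=0$ otherwise. Fix the law of $X$, a set $S\subset\mathcal F$, and constants

$$b,p_0\in(0,1],\qquad C_0,D_0>0,\qquad B\ge4,\qquad \kappa\in(0,1),\qquad \Delta\in[0,1].$$

Let $\mathcal P$ be the class of models satisfying the following conditions.

**(H1)** $X,\varepsilon,M$ are independent, $\delta$ is independent of $(\varepsilon,M)$ given $X$, and $\mathbb P(\delta=1\mid X)\ge p_0$.

**(H2)** $|m(u)-m(u')|\le C_0d^b(u,u')$ on $\mathcal F$, and $\sup_Sm-\inf_Sm\ge D_0$.

**(H3)** $\varepsilon\ge0$, $m\ge1$, and $\mathbb E(m(u)+\varepsilon)^{-2}\ge B^{-2}$ for all $u$.

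**(H4)** $\mathbb P(M=1)\ge1-\kappa$, and $M\in\{1\}\cup[1+\Delta,\infty)$.

Let $\mathcal P^*\subset\mathcal P$ be the subclass in which $V\le B$ and $M\le B$.

Condition (H3) corresponds to (U7) of the thesis, since bounding all inverse moments by one constant amounts to $V\ge1$. It implies $m\le B$ and $1\le R\le B$. The error needs no density. Outliers may be the majority, and when $\Delta=0$ their factors may be arbitrarily close to 1.

The oscillation condition in (H2) cannot be dropped. If $m\equiv1$ and $M_0\in\{1,2\}$, the pairs $(\varepsilon,M)=(0,M_0)$ and $(M_0-1,1)$ give the same data but different values of $R$.

We write $c,C$ for positive constants that do not depend on $n$, on $\Delta$, or on the member of the class. We put

$$\omega(L)=L^{-2}\exp(-L\sqrt\Delta),\qquad L>0.$$

**The pilot estimate.** Let $h=h_n$ be a bandwidth and $\phi(h)>0$ a lower bound for $\phi_x(h)$ on $S$. Set

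$$\tau_n=\sqrt{\frac{3\log n}{p_0\,n\phi(h)}},\qquad v_n=h^b+\tau_n.$$

Let $x_1,\dots,x_J$ be a maximal family in $S$ with mutual distances greater than $2h$. The closed balls of radius $h$ around these points are disjoint, so $J\le1/\phi(h)$. Each $x\in S$ is within $2h$ of some $x_{i(x)}$.

Let $\widehat G_i$ be the empirical distribution function of the recorded responses in the $i$th ball, and put

$$\widehat g_{s,i}=\int y^{-s}\,d\widehat G_i(y),\qquad \widetilde R(x)=\frac{\widehat g_{1,i(x)}}{\widehat g_{2,i(x)}}.$$

Our estimators are $\widehat R_1=\widetilde R/\widehat\lambda_1$ and $\widehat R_2=\widetilde R/\widehat\lambda_2$, with the following corrections.

**First correction, for $\mathcal P$.** Number the balls so that $\widehat g_{1,1}\le\dots\le\widehat g_{1,J}$, and define

$$\widehat q_s=\frac{s}{\widehat g_{s,J}-\widehat g_{s,1}}\sum_{i<J}\frac{\widehat g_{s+1,i}}{\widehat g_{2,i}}\,(\widehat g_{1,i+1}-\widehat g_{1,i}),\qquad \widehat w_k=\prod_{s=1}^k\widehat q_s.$$

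Consider the pairs $(\lambda',\varpi')$ in which $1\le\lambda'\le(1-\kappa)^{-1}$ and $\varpi'$ is a law on $[0,\lambda'/(1+\Delta)]\cup\{\lambda'\}$ with mass at least $1-\kappa$ at $\lambda'$. Let $\widehat\lambda_1$ be the first component of a pair minimizing

$$\max_{1\le k\le c_1\log(1/v_n)}\Big|\widehat w_k-\int y^k\,d\varpi'(y)\Big|,$$

where $c_1$ is a sufficiently small constant. Projecting estimated moments onto true moment sequences follows Wu and Yang (2020).

**Second correction, for $\mathcal P^*$.** A *candidate* is a choice of laws for independent variables $M',\varepsilon',Z_1',\dots,Z_J'$ such that:

- $M'$ satisfies (H4) and $M'\le B$;
- $0\le\varepsilon'\le B$;
- each $Z_i'$ lies in a subinterval of $[1,B]$ of length at most $2C_0h^b$.

Let $G_i'$ be the distribution function of $M'(Z_i'+\varepsilon')$. Choose a candidate minimizing $\max_i\int|\widehat G_i-G_i'|\,dy$, and put $\widehat\lambda_2=\mathbb EM'^{-1}/\mathbb EM'^{-2}$. Expectations of fitted variables are always taken with their laws held fixed.

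Both criteria are continuous on weakly compact sets, so measurable minimizers exist. If a ball contains no recorded response or a denominator vanishes, the estimator is set to 1.

## 3 Pointwise lower bound

We need only that the constraints defining the class leave some room.

**(H5)** There is an operator $m_0\ge1$ with $\sup m_0<B$ that satisfies (H2) with a smaller constant in place of $C_0$ and a larger one in place of $D_0$.

For $x\in\mathcal F$, let $\ell_n(x)=\sup\{t\in(0,1]:\phi_x(t)\le n^{-2}\}$, with $\sup\emptyset=0$.

**Theorem 1.** *Assume (H5). For every law of $X$, every $x\in\mathcal F$, every $\Delta\in[0,1]$ and all large $n$,*

$$\inf_{\widehat R}\ \sup_{\mathcal P^*}\ \mathbb P\Big(|\widehat R-R(x)|\ge c\,\{\ell_n(x)^b+\omega(C\log n)\}\Big)\ge\frac13 .$$

*The infimum is over all estimators. The bound holds even if the law of $X$ is known and no response is missing.*

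The proof rests on two lemmas.

**Lemma 1.** *Let $K\ge1$ be an integer, and put*

$$r=\frac{\kappa}{64}K^{-2}e^{-6K\sqrt\Delta},\qquad I=\Big[\frac14,\frac{1-r}{1+\Delta}\Big].$$

*There are laws $\nu_0$ on $I\cup\{1\}$ and $\nu_1$ on $I\cup\{1-r\}$, with the same first $K$ moments, such that $\nu_0\{1\}\ge1-\kappa$ and $\nu_1\{1-r\}\ge1-\kappa$.*

**Lemma 2.** *Let $0<w<B$, let $k\ge2$ be an integer, and put $K=\lceil16\pi eBk/w\rceil$. There is a variable $\varepsilon_0\in[0,w]$ with the following property. If $\alpha_0,\alpha_1\in[1/4,1]$ are independent of $\varepsilon_0$ and have the same first $K$ moments, then for every $t\in[1,B-w]$ the laws of $(t+\varepsilon_0)/\alpha_0$ and $(t+\varepsilon_0)/\alpha_1$ are within $16Bke^{-k}/w$ in total variation.*

**Proof of Theorem 1.** Suppose that two models have values of $R(x)$ at distance at least $\rho$, and that their sample laws are within $1/3$ in total variation. Then any estimator errs by at least $\rho/2$, with probability at least $1/3$, under one of them. We construct two such pairs, both with $\delta\equiv1$.

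Take $w=(B-\sup m_0)/2$ and $k=\lceil2\log n\rceil$. Take $K,\varepsilon_0$ from Lemma 2 and $r,\nu_0,\nu_1$ from Lemma 1. With $\alpha_j\sim\nu_j$, consider

$$(m,\varepsilon,M)=\Big(m_0,\ \varepsilon_0,\ \frac1{\alpha_0}\Big)\qquad\text{and}\qquad(m,\varepsilon,M)=\Big(\frac{m_0}{1-r},\ \frac{\varepsilon_0}{1-r},\ \frac{1-r}{\alpha_1}\Big).$$

Both factors satisfy (H4) and are at most 4. Since $r\to0$, (H5) shows that both models belong to $\mathcal P^*$ for large $n$.

In model $j$ we have $Y=(m_0(X)+\varepsilon_0)/\alpha_j$. By Lemma 2, the sample laws are within $Cnke^{-k}\to0$. The targets satisfy $R_1=R_0/(1-r)$ and $R_0\ge1$, so they differ by at least $r\ge c\,\omega(C\log n)$.

The second pair is the usual small ball perturbation; compare Mas (2012). If $\ell_n(x)>0$, put $t=\ell_n(x)/2$, take $\varepsilon=0$ and $M=1$, and compare $m_0$ with $m_0+c\,(t^b-d^b(\cdot,x))_+$. For small $c$, both models are in $\mathcal P^*$. Their sample laws are within $n\phi_x(t)\le1/n$, and their targets differ by $ct^b$.

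The pair with the larger separation gives the result. ∎

## 4 Uniform almost complete convergence

For the upper bounds we add two conditions.

**(U1)** $S$ is connected, and $\phi_x(h)\ge\phi(h)>0$ for all $x\in S$.

**(U2)** $h\to0$ and $n\phi(h)/\log n\to\infty$.

Connectedness makes $m(S)$ an interval, of length at least $D_0$. Condition (U2) is the bandwidth condition of the thesis.

**Theorem 2.** *Under (U1) and (U2), for all large $n$,*

$$\sup_{\mathcal P}\ \mathbb P\Big(\sup_{x\in S}|\widehat R_1(x)-R(x)|>C\,\omega\big(c\log(1/v_n)\big)\Big)\le\frac3{n^2}.$$

**Theorem 3.** *Under (U1) and (U2), for all large $n$,*

$$\sup_{\mathcal P^*}\ \mathbb P\Big(\sup_{x\in S}|\widehat R_2(x)-R(x)|>Ch^b+C\,\omega\Big(c\log\frac{n\phi(h)}{\log n}\Big)\Big)\le\frac3{n^2}.$$

The probabilities are summable, so these are a.co. rates. In Theorem 2 the smoothing bias $h^b$ appears inside the logarithm. In Theorem 3 it enters additively, which is what gives sharp rates for infinite-dimensional covariates.

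For $j=1,2$ we have $\widehat\lambda_j\ge1$ and

$$\widehat R_j-R=\frac{\widetilde R-\lambda R}{\widehat\lambda_j}+\frac{\lambda-\widehat\lambda_j}{\widehat\lambda_j}\,R.$$

Also, $t\le C\omega(c\log(1/t))$ for $0<t<1/2$ and $c\le1/2$. Both theorems therefore follow from Lemmas 3, 5 and 7 below, which use Lemmas 4 and 6. In these statements (U1) and (U2) hold, $n$ is large, and $\|\cdot\|_I$ is the supremum norm on $I$.

**Lemma 3.** *Let $G_i$ be the distribution function of $Y$ given $d(X,x_i)\le h$ and $\delta=1$. In $\mathcal P$, the event*

$$\mathcal E_n=\Big\{\max_i\|\widehat G_i-G_i\|_{\mathbb R}\le\tau_n\Big\}$$

*has probability at least $1-3n^{-2}$. On this event, $\sup_S|\widetilde R-\lambda R|\le Cv_n$.*

**Lemma 4.** *Let $r,\Delta_0\in[0,1]$ and $K\ge3$. Let $\nu_0,\nu_1$ be laws on $[0,1]$ such that*

$$\nu_0\{0\}\ge1-\kappa,\qquad \nu_0\big((0,\Delta_0)\big)=0,\qquad \nu_1\big([r,1]\big)=1.$$

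*Suppose that $|\int P\,d(\nu_0-\nu_1)|\le\theta\|P\|_{[0,1]}$ for all polynomials of degree at most $K$, where $\theta\le(1-\kappa)/2$. Then*

$$r\le CK^{-2}\big(\theta+e^{-cK\sqrt{\Delta_0}}\big).$$

**Lemma 5.** *In $\mathcal P$, on $\mathcal E_n$, we have $|\widehat\lambda_1-\lambda|\le C\omega(c\log(1/v_n))$.*

**Lemma 6.** *In $\mathcal P^*$, let $M'$ be the fitted factor, $a=\mathbb EM/\mathbb EM'$ and $I=[\min(1,a),B^2]$. On $\mathcal E_n$, for every integer $K\le cv_n^{-1/2}$ and every polynomial $P$ of degree at most $K$,*

$$|\mathbb EP(M)-\mathbb EP(aM')|\le\sum_{j=2}^KC^j\Big(v_n^{\,j}+\frac{\sqrt{\tau_n}}{j!}\Big)\|P^{(j)}\|_I.$$

**Lemma 7.** *In $\mathcal P^*$, on $\mathcal E_n$, we have $|\widehat\lambda_2-\lambda|\le Cv_n+C\omega(c\log(1/\tau_n))$.*

We call a sequence the *minimax rate* of a class if, up to constants, it is both a lower bound at each $x\in S$ in the sense of Theorem 1 and a uniform upper bound in the sense of Theorems 2 and 3.

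**Corollary 1.** *Assume (H5), and let $S$ be connected. Let $a_1,a_2,\gamma$ denote positive constants.*

*(i) Suppose that $e^{-a_1h^{-\gamma}}\le\phi_x(h)\le e^{-a_2h^{-\gamma}}$ for $x\in S$ and small $h$. The minimax rate of $\mathcal P^*$ is*

$$(\log n)^{-\min(2,\,b/\gamma)}\quad\text{if }\Delta=0,\qquad\qquad(\log n)^{-b/\gamma}\quad\text{if }\Delta>0\text{ is fixed}.$$

*(ii) Suppose that $\phi_x(h)\ge a_1h^\gamma$ for $x\in S$ and small $h$. If $\Delta=0$, the minimax rate of both $\mathcal P$ and $\mathcal P^*$ is $(\log n)^{-2}$. For $0<\Delta\le1$, both classes have the lower and upper bounds*

$$c\,(\log n)^{-2}n^{-C\sqrt\Delta}\qquad\text{and}\qquad C\,(\log n)^{-2}n^{-c\sqrt\Delta}.$$

**Proof.** In (i), we have $\ell_n(x)\ge(a_2/(2\log n))^{1/\gamma}$. The bandwidth $h=(2a_1/\log n)^{1/\gamma}$ allows $\phi(h)=n^{-1/2}$, and Theorems 1 and 3 apply. In (ii), the bandwidth $h=n^{-1/(2\gamma)}$ gives $v_n\le n^{-c}$, and Theorems 1 and 2 apply. ∎

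In case (i), the best value of (2) is of order $(\log n)^{-b/\gamma}$. For $\Delta=0$ it therefore extends to $\mathcal P^*$ exactly when $b\le2\gamma$. In case (ii), the rate (2) is polynomial, and no estimator retains it when $\Delta$ is small.

**Example.** Let $X$ be $q$-fold integrated Brownian motion in $L^2[0,1]$, and let $S$ be a ball of its Cameron–Martin space. Then (i) holds with $\gamma=2/(2q+1)$, by Chen and Li (2003), the Cameron–Martin formula and Anderson's inequality. For $b=1$ and $\Delta=0$, the clean rate $(\log n)^{-(q+1/2)}$ is retained on $\mathcal P^*$ when $q\le1$. For every $q\ge2$ it falls to $(\log n)^{-2}$.

## 5 Conclusion and prospects

The additive model makes it possible to remove independent multiplicative outliers without knowing the error law. It suffices to divide a relative-error estimator by one estimated number. Under its own hypotheses, the local linear estimator of the thesis can be corrected in the same way.

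The lower bound concerns rates that are uniform over the class. Its least favourable laws depend on $n$, and it does not cover the easier problem in which the factor is known to be 100. For unbounded responses with exponentially small ball probabilities, Theorem 2 gives consistency but does not match Theorem 1. The exact constant in the exponent of Corollary 1(ii) remains open, as does an efficient computation of $\widehat\lambda_2$.

## 6 Appendix

We write $v=v_n$ and $\tau=\tau_n$, and $T_k$ for the Chebyshev polynomial of degree $k$. We use three classical facts (Cheney, 1966; DeVore and Lorentz, 1993). In the first two, $P$ has degree at most $K$ and $\|P\|_{[-1,1]}\le1$.

- **(F1)** Markov's inequality: $\|P'\|_{[-1,1]}\le K^2$.
- **(F2)** For $t\ge0$, $|P(1+t)|\le T_K(1+t)\le e^{K\sqrt{2t}}$. For complex $z$, $|P(z)|\le(2|z|+1)^K$.
- **(F3)** Jackson's theorem: if $F\in C^k[-1,1]$ and $K\ge2k$, some polynomial of degree less than $K$ is uniformly within $(\pi/K)^k\|F^{(k)}\|_{[-1,1]}$ of $F$.

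**Proof of Lemma 1.** The interval $I$ has length at least $1/8$, and $[1-r,1]$ lies within $r+\Delta$ of its right endpoint. Let $P$ have degree at most $K$. By (F1), and then (F2) applied to $P'$,

$$|P(1)-P(1-r)|\le16rK^2e^{6K\sqrt r+6K\sqrt\Delta}\|P\|_I\le\frac\kappa4e^{3/4}\|P\|_I\le\kappa\|P\|_I.$$

The Hahn–Banach and Riesz theorems give a signed measure $\sigma$ on $I$, with $|\sigma|(I)\le\kappa$, such that $\int P\,d\sigma=P(1)-P(1-r)$ for all these $P$. Taking $P=1$ shows that $\sigma_+$ and $\sigma_-$ have a common mass $p\le\kappa/2$. With $\mathrm{Dir}_t$ the unit mass at $t$, the required laws are

$$\nu_0=\frac{\mathrm{Dir}_1+\sigma_-}{1+p},\qquad\nu_1=\frac{\mathrm{Dir}_{1-r}+\sigma_+}{1+p}.\qquad∎$$

**Proof of Lemma 2.** Let $\varepsilon_0$ be a sum of $k+2$ independent uniform variables on $[0,w/(k+2)]$. Its density $f$ is $C^k$. Each differentiation turns one convolution factor into a difference quotient, so $\|f^{(k)}\|_{\mathbb R}\le(4k/w)^{k+1}$.

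The density of $(t+\varepsilon_0)/\alpha_j$ at $y$ is $\mathbb E[\alpha_jf(\alpha_jy-t)]$, and it vanishes outside $[0,4B]$. For $y$ in that interval, (F3) approximates $\alpha\mapsto f(\alpha y-t)$ by a polynomial $P$ of degree less than $K$, with error at most

$$\frac{4k}w\Big(\frac{16\pi Bk}{wK}\Big)^k\le\frac{4k}we^{-k}.$$

Since $\mathbb E[\alpha_0P(\alpha_0)]=\mathbb E[\alpha_1P(\alpha_1)]$, the two densities differ by at most $8ke^{-k}/w$. Integrating over $[0,4B]$ and dividing by 2 gives the bound. ∎

**Proof of Lemma 3.** The number $N_i$ of recorded responses in ball $i$ is binomial, with mean at least $np_0\phi(h)$. By Chernoff's bound and (U2), $N_i\ge np_0\phi(h)/2$ with probability at least $1-n^{-3}$. Given such a value of $N_i$, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) yields

$$\mathbb P\big(\|\widehat G_i-G_i\|_{\mathbb R}>\tau\mid N_i\big)\le2e^{-2N_i\tau^2}\le2n^{-3}.$$

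Since $J\le n$, the first claim follows.

By (H1), $G_i$ is the distribution function of $M(Z_i+\varepsilon)$, where the three variables are independent and

$$|Z_i-t_i|\le C_0h^b,\qquad t_i:=m(x_i).\tag{3}$$

Put $\mu_s=\mathbb EM^{-s}\in[1-\kappa,1]$ and $\psi_s(t)=\mu_s\mathbb E(t+\varepsilon)^{-s}$. On $[1,\infty)$, the function $y^{-s}$ has total variation 1 and $|\psi_s'|\le s$. Hence, on $\mathcal E_n$,

$$|\widehat g_{s,i}-\psi_s(t_i)|\le Csv\qquad\text{for all }s\ge1\text{ and all }i.\tag{4}$$

Finally, $|m(x)-t_{i(x)}|\le C_0(2h)^b$, $\psi_2(m(x))\ge(1-\kappa)B^{-2}$, and $\lambda R(x)=\psi_1(m(x))/\psi_2(m(x))$. These give the second claim. ∎

**Proof of Lemma 4.** Put $k=\lfloor K/3\rfloor$ and

$$Q(y)=\frac{1-T_k(1-2y)}{2k^2y}\left(\frac{T_k(1+\Delta_0-y)}{T_k(1+\Delta_0)}\right)^2.$$

At $y=\sin^2\vartheta$, the first factor equals $\sin^2(k\vartheta)/(k^2\sin^2\vartheta)$. Thus $Q(0)=1$, and on $[0,1]$ we have $0\le Q\le1$ and $yQ(y)\le k^{-2}$.

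Since $\cosh\sqrt{\Delta_0}\le1+\Delta_0$, we have $T_k(1+\Delta_0)\ge e^{k\sqrt{\Delta_0}}/2$. Therefore $yQ(y)\le4k^{-2}e^{-2k\sqrt{\Delta_0}}$ on $[\Delta_0,1]$.

The polynomial $P(y)=(y-r)Q(y)$ has degree $3k$ and satisfies

$$\int P\,d\nu_1\ge0,\qquad\int P\,d\nu_0\le-(1-\kappa)r+4k^{-2}e^{-2k\sqrt{\Delta_0}},\qquad\|P\|_{[0,1]}\le r+k^{-2}.$$

It follows that $(1-\kappa-\theta)r\le k^{-2}(\theta+4e^{-2k\sqrt{\Delta_0}})$. ∎

**Proof of Lemma 5.** Differentiating $\psi_s$ gives the identity

$$\psi_s'=-s\,\frac{\mu_s}{\mu_{s+1}}\,\psi_{s+1}.\tag{5}$$

For $t\in[1,B]$ and any $u$, we have $t+\varepsilon\le B(m(u)+\varepsilon)$. Hence $\mathbb E(t+\varepsilon)^{-1}\ge\mathbb E(t+\varepsilon)^{-2}\ge B^{-4}$. By Jensen's inequality,

$$c^s\le\psi_s\le1\quad\text{and}\quad c^s\le-\psi_s'\le s\qquad\text{on }[1,B].$$

In particular, $\psi_1$ is bi-Lipschitz on $[1,B]$. The function $\Gamma_s=(\psi_{s+1}/\psi_2)\circ\psi_1^{-1}$ is bounded by 1 and $Cs$-Lipschitz on $\psi_1([1,B])$. Extend it to $\mathbb R$ by its endpoint values.

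Put $q_s=\lambda\mu_{s+1}/\mu_s\le(1-\kappa)^{-1}$. By (5), $q_s\psi_s'=s(\psi_{s+1}/\psi_2)\psi_1'$. Integrating,

$$q_s\{\psi_s(t_J)-\psi_s(t_1)\}=s\int_{\psi_1(t_1)}^{\psi_1(t_J)}\Gamma_s(y)\,dy.\tag{6}$$

The $t_i$ belong to the interval $m(S)$ and are $C_0(2h)^b$-dense in it. By (4), consecutive values $\widehat g_{1,i}$ differ by at most $Cv$, and their range has length at least $c$. Therefore $t_1-t_J\ge c$ and $\psi_s(t_J)-\psi_s(t_1)\ge c^s$.

Again by (4), $|\widehat g_{s+1,i}/\widehat g_{2,i}-\Gamma_s(\widehat g_{1,i})|\le Csv$. Comparison with a Riemann sum shows that the sum defining $\widehat q_s$ is within $Csv$ of the integral in (6). Let $K=\lfloor c_1\log(1/v)\rfloor$. If $c_1$ is small enough, we obtain for $s,k\le K$

$$|\widehat q_s-q_s|\le C^sv\le1,\qquad|\widehat w_k-w_k|\le C^kv,\qquad w_k:=\prod_{s\le k}q_s=\frac{\lambda^k\mu_{k+1}}{\mu_1}.$$

The $w_k$ are the moments of the law $\varpi$ of $\lambda/M$ under the probability $M^{-1}d\mathbb P/\mu_1$. The pair $(\lambda,\varpi)$ is admissible in the definition of $\widehat\lambda_1$. Hence the first $K$ moments of $\varpi$ and of the fitted law $\varpi'$ differ by at most $2C^Kv$.

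By (F2) and Cauchy's estimates, the absolute values of the coefficients of a polynomial $P$ of degree at most $K$ sum to at most $C^K\|P\|_{[0,1]}$. For small $c_1$, it follows that

$$\Big|\int P\,d(\varpi-\varpi')\Big|\le\sqrt v\,\|P\|_{[0,1]}.$$

Transport both laws by $y\mapsto1-y/\max(\lambda,\widehat\lambda_1)$. Lemma 4 applies with $\theta=\sqrt v$, $\Delta_0=\Delta/2$ and $r=|\widehat\lambda_1-\lambda|/\max(\lambda,\widehat\lambda_1)$. Since $\sqrt v\le e^{-K}$ for $c_1\le1/2$, the result follows. ∎

**Proof of Lemma 6.**

*Step 1: comparison of moments.* Put $\rho_k=\mathbb EM^k/\mathbb E(aM')^k$. Since $1/B\le a\le B$, we have $\rho_0=\rho_1=1$ and $0<\rho_k\le B^{2k}$. For an entire function $F$ of $z$, define

$$\mathcal L(F)=\sum_{k\ge0}\rho_k\frac{F^{(k)}(0)}{k!},\qquad\text{so that}\qquad|\mathcal L(F)|\le2\max_{|z|=2B^2}|F(z)|.$$

Let $d_j=\mathcal L((z-1)^j)$. Then $d_0=1$ and $d_1=0$. We shall prove

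$$|d_j|\le C^j\big(\sqrt\tau+j!\,v^j\big),\qquad2\le j\le K.\tag{7}$$

By (3), the true model is a candidate. On $\mathcal E_n$, the fitted candidate therefore satisfies $\int|G_i-G_i'|\,dy\le2B^2\tau$ for every $i$. All these laws are supported in $[1,2B^2]$, so their $k$th moments differ by at most $C^k\tau$.

Set $Z_i''=Z_i'/a+\zeta$ and $\varepsilon''=\varepsilon'/a-\zeta$, with $\zeta$ chosen so that $\mathbb E\varepsilon''=\mathbb E\varepsilon$. These variables are bounded by a constant. Dividing the moment differences by $\mathbb E(aM')^k\ge B^{-k}$ gives

$$|\rho_k\mathbb E(Z_i+\varepsilon)^k-\mathbb E(Z_i''+\varepsilon'')^k|\le C^k\tau.\tag{8}$$

For $k=1$ this reads $|\mathbb EZ_i-\mathbb EZ_i''|\le C\tau$. As $Z_i''$ lies in an interval of length $Ch^b$, we get $|Z_i''-t_i|\le Cv$. Summing (8) against $\xi^k/k!$ gives, for every complex $\xi$,

$$\Big|\mathcal L\big(\mathbb Ee^{\xi z(Z_i+\varepsilon)}\big)-\mathbb Ee^{\xi(Z_i''+\varepsilon'')}\Big|\le\tau e^{C|\xi|}.\tag{9}$$

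*Step 2: an averaged divided difference.* Fix $2\le j\le K$. Choose points $s_0<\dots<s_j$ in $m(S)$ with spacing $D_0/(2j)$. For each $s_l$, choose a ball with $|t_i-s_l|\le C_0(2h)^b$, and relabel it by $l$. For some $\eta=Cv$, not depending on $j$,

$$|Z_l-s_l|\le\eta,\qquad|Z_l''-s_l|\le\eta.$$

Choose the constant $c$ in the statement so that $K\sqrt\eta\le1$. Then $j\eta\le\sqrt\eta\to0$. For large $n$, it follows that $Z_l-Z_i\ge(l-i)D_0/(4j)$ whenever $i<l$.

Take $Z_0,\dots,Z_j$ independent, and put

$$U_l=Z_l-s_l,\qquad W=\frac{\prod_{i<l}(Z_l-Z_i)}{\mathbb E\prod_{i<l}(Z_l-Z_i)},\qquad W_l=\frac W{\prod_{i\ne l}(Z_l-Z_i)}.$$

Then $W>0$, $\mathbb EW=1$, and $W_l$ does not involve $Z_l$. Define the entire functions

$$\beta_l(\xi)=\mathbb E\Big[W_l\exp\Big(\xi\sum_{i\ne l}U_i\Big)\Big].$$

The divided difference of a continuous function $f$ is $f[Z_0,\dots,Z_j]=\sum_lf(Z_l)/\prod_{i\ne l}(Z_l-Z_i)$. By independence,

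$$\sum_{l=0}^j\beta_l(\xi)\,\mathbb E\big[e^{\xi U_l}f(Z_l)\big]=\mathbb E\Big[We^{\xi(U_0+\dots+U_j)}f[Z_0,\dots,Z_j]\Big].\tag{10}$$

The separation of the nodes gives

$$\sum_{l=0}^j|\beta_l(\xi)|\le e^{j\eta|\xi|}\sum_{l=0}^j\frac{(4j/D_0)^j}{l!\,(j-l)!}\le C^je^{j\eta|\xi|}.\tag{11}$$

*Step 3: proof of (7).* Introduce the entire functions

$$A(\xi)=\sum_l\beta_l(\xi)e^{-\xi s_l}\,\mathcal L\big(\mathbb Ee^{\xi z(Z_l+\varepsilon)}\big),$$

$$H(\xi)=\sum_l\beta_l(\xi)\,\mathbb Ee^{\xi(Z_l''-s_l)},\qquad\Phi(\xi)=\mathbb Ee^{\xi\varepsilon''},\qquad N=A-\Phi H.$$

By (9) and (11),

$$|N(\xi)|\le C^j\tau e^{C|\xi|},\qquad|H(\xi)|\le C^je^{(j+1)\eta|\xi|}.\tag{12}$$

We have $e^{-\xi s_l}e^{\xi zZ_l}=e^{\xi U_l}f(Z_l)$ with $f(t)=e^{\xi(z-1)t}$. As $\xi\to0$, the divided difference of this $f$ is $\xi^j(z-1)^j/j!+O(|\xi|^{j+1})$, uniformly in the nodes and in $|z|\le2B^2$. Since $\mathbb Ee^{\xi z\varepsilon}=1+O(|\xi|)$, identity (10) shows that

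$$A(\xi)=\frac{d_j}{j!}\,\xi^j+O(|\xi|^{j+1}).\tag{13}$$

Write $H_k,\Phi_k,N_k$ for the Taylor coefficients at 0. We bound $H_k$ in two ways.

First, Cauchy's estimate on $|\xi|=1/\eta$ and (12) give $|H_k|\le C^j\eta^k$ for every $k$.

Second, $\varepsilon''$ is bounded, so $|\Phi|\ge1/2$ on a disc of fixed radius about 0. On this disc $H=A/\Phi-N/\Phi$, and $A/\Phi$ vanishes to order at least $j$ by (13). Cauchy's estimate for $N/\Phi$ gives $|H_k|\le C^j\tau$ for $k<j$.

Taking the geometric mean of the two bounds and using $j\sqrt\eta\le1$, we obtain

$$j^k|H_k|\le C^j\sqrt\tau,\qquad k<j.$$

Moreover, $j!\,|\Phi_{j-k}|\le C^jj^k$, and Cauchy's estimate on $|\xi|=j$ gives $j!\,|N_j|\le C^j\tau$. Comparing the coefficients of $\xi^j$ in $A=\Phi H+N$ yields

$$|d_j|\le j!\,|H_j|+\sum_{k<j}j!\,|\Phi_{j-k}H_k|+j!\,|N_j|\le C^j\big(j!\,\eta^j+\sqrt\tau\big).$$

This proves (7).

*Step 4: conclusion.* For every polynomial $P$ we have $\mathbb EP(M)=\mathcal L(\mathbb EP(zaM'))$, as is seen on monomials. Expanding at $z=1$ gives

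$$\mathbb EP(M)-\mathbb EP(aM')=\sum_{j=2}^K\frac{d_j}{j!}\,\mathbb E\big[(aM')^jP^{(j)}(aM')\big].$$

Since $aM'\in I$, the lemma follows from (7). ∎

**Proof of Lemma 7.** Take

$$K=\big\lfloor c_2\min\{v^{-1/2},\log(1/\tau)\}\big\rfloor,$$

with $c_2\le1/4$ sufficiently small. Then $K\to\infty$. The interval $I$ of Lemma 6 has length greater than 2. For $P$ of degree at most $K$, (F1), (F2) and Cauchy's estimates give

$$\|P^{(j)}\|_I\le K^{2j}\|P\|_I,\qquad\|P^{(j)}\|_I\le j!\,C^K\|P\|_I.$$

In Lemma 6, apply the first bound to the terms in $v^j$ and the second to the terms in $\sqrt\tau$. For small $c_2$ and large $n$,

$$|\mathbb EP(M)-\mathbb EP(aM')|\le\theta\|P\|_I,\qquad\theta=CvK^2+\tau^{1/4}\le\frac{1-\kappa}2.$$

Map $I$ onto $[0,1]$ by the increasing affine map. One of the laws of $M$ and $aM'$ then has mass at least $1-\kappa$ at 0, followed by a gap of length at least $\Delta/B^3$. The other is supported in $[|a-1|/B^2,1]$. Since $\tau^{1/4}\le e^{-K}$, Lemma 4 gives

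$$|a-1|\le Cv+C\omega(cK).\tag{14}$$

Next, let $s\in\{1,2\}$, and let $P$ be the Taylor polynomial of degree $K$ of $y^{-s}$ at $B^2$. As $I\subset[1/B,B^2]$, its error on $I$ is at most $Ce^{-cK}$. The series in powers of $B^2-y$ has positive coefficients, so the derivatives of $P$ are dominated on $I$ by those of $y^{-s}$. Thus $\|P^{(j)}\|_I\le C^jj!$. By Lemma 6, and because $Kv\to0$,

$$|\mathbb EM^{-s}-a^{-s}\mathbb EM'^{-s}|\le Ce^{-cK}+\sum_{j=2}^KC^j\big(j!\,v^j+\sqrt\tau\big)\le C\big(v+e^{-cK}\big).$$

The inverse moments of $M$ and $M'$ lie in $[1-\kappa,1]$. Together with (14), this gives

$$|\widehat\lambda_2-\lambda|\le Cv+C\omega(cK).$$

If the minimum defining $K$ is $v^{-1/2}$, then $\omega(cK)\le Cv$. Otherwise $K\ge c\log(1/\tau)$. The lemma follows in both cases. ∎
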